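# Renewable Budgets: The Price of Simple Crowdfunding Policies

Claude

*Autonomous unpublished manuscript*

## Abstract

In the firing bandit model of crowdfunding, projects are coins drawn from a reservoir, and a coin pays off only after $\tau$ successes. Jain and Jamieson (2018) showed how to compete with the best policy that grants each coin one fixed budget of flips. We ask how much this benchmark gives up, and how much is recovered if a coin may receive $k$ successive budgets. With one budget, the worst-case loss against the optimal policy is unbounded for every $\tau\ge2$. With two budgets it is a factor of $(1+o(1))\ln\tau\cdot\ln\ln\tau$. With any fixed $k\ge 2$ it is $(1+o(1))\ln^{(k-1)}\tau\cdot\ln^{(k)}\tau$, a product of two consecutive iterated logarithms with leading constant exactly one. There is a cutoff at $\log^*\tau$ budgets: the loss tends to infinity when $k-\log^*\tau\to-\infty$, and to one when $k-\log^*\tau\to+\infty$. No assumption is made on the reservoir.

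## 1. Introduction

On an all-or-nothing crowdfunding platform, impressions spent on a project are wasted unless the project reaches its goal. The platform must therefore decide when to stop promoting each project. One rule is to promise every project a fixed number of impressions and retire it when they run out. Applicants can understand such a promise and the platform can easily keep it. At the other extreme, the platform could reconsider every project after every impression.

Jain and Jamieson (2018) introduced firing bandits to study this decision, and proved sublinear regret against the best rule of the first kind. In their experiments, however, a rule of the second kind funded almost four times as many projects as their algorithms. Between the two lies a familiar arrangement, the renewable grant: a project receives a budget, and when the budget is spent it is either retired or given another. How many budgets does a platform need in order to do as well as with continuous review, and what does it lose with fewer?

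We answer both questions, with sharp leading constants for the loss. The rest of this section describes the model and earlier work. Section 2 states and proves the main theorem. Section 3 works through the synthetic reservoir of Jain and Jamieson, on which a single renewal multiplies the rate of funded projects by more than eight.

### 1.1. The Problem Statement

Fix an integer $\tau\ge2$ and a reservoir distribution $F$ on $[0,1]$ with mean $m>0$. A project is a coin whose unobserved bias $\mu$ is drawn from $F$. An impression is a flip, and a pledge is a head. We attach to each coin an infinite sequence of flips, of which the platform sees a prefix. Let $X(t)$ be the number of heads among the first $t$ flips and $T_h$ the time of the $h$-th head. The coin *fires* if it is flipped until time $T_\tau$.

A *policy* $\pi$ is a possibly randomized stopping time $N$ with $1\le N\le T_\tau$ and $\mathbb E N<\infty$. Let $C$ be the indicator that the coin fires. Repeating $\pi$ on fresh coins yields, in the long run,
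$$\rho(\pi)=\frac{\mathbb E C}{\mathbb E N}$$
firings per flip. Let $\rho_{\rm opt}=\sup_\pi\rho(\pi)$. Interleaving or revisiting coins cannot beat this rate, because once the flip sequences of all other coins are fixed, an algorithm treats each coin it draws according to some policy. Our subject is the benchmarks themselves, so all policies may depend on $F$.

We write $\mathbb P_\mu,\mathbb E_\mu$ for conditioning on $\mu$, and set
$$\bar F(x)=\mathbb P(\mu\ge x),\qquad M(x)=\mathbb E[\mu\mathbf 1\{\mu\ge x\}].$$
The $j$-fold iterated natural logarithm is $\ln^{(j)}$, and $\log^*\tau=\min\{j:\ln^{(j)}\tau\le1\}$.

### 1.2. Renewable Budget Policies

A **$k$-budget policy** first grants the coin a budget in $\{1,2,\dots\}\cup\{\infty\}$. The coin is flipped until it fires or the budget is spent. In the latter case the policy looks at all the flips so far and either rejects the coin or grants a new budget. At most $k$ budgets are granted, and their sizes may be random and adaptive. Let $\rho_k$ be the supremum of $\rho(\pi)$ over these policies. Then $\rho_1$ is the benchmark $\rho_*$ of Jain and Jamieson.

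Our positive results use a simple subclass. A *milestone* $(t,h)$ requires $h$ heads in the first $t$ flips. A *milestone policy* announces a finite list of milestones in advance. It rejects a coin that misses one before firing, and otherwise flips the coin until it fires. A list of $r$ milestones needs at most $r+1$ budgets.

The policy whose only milestone is $(1,1)$ will be called the *one-look policy*. Its rate is
$$\frac{m}{1+(\tau-1)\mathbb P(\mu>0)},\qquad\text{so}\qquad m\le\tau\rho_2. \tag{1}$$

### 1.3. Related Work

Jain and Jamieson (2018) point out that their benchmark is weaker than the optimal policy, but do not bound the difference. When a run reveals nothing before it succeeds, a fixed cutoff is an optimal restart rule (Luby et al., 1993). When progress is visible, maximizing $\rho(\pi)$ is an index computation in the sense of Gittins (1979), and Streeter (2019) computes such restart policies from data. Policies that discard a coin after an early failure are classical in infinite-armed bandits (Berry et al., 1997; Bonald & Proutiere, 2013).

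The closest results concern identification problems. For a two-point reservoir in which a fraction $p$ of the coins is good, Malloy et al. (2013) show that fixed sample sizes cost a factor of order $\log(1/p)$ over sequential search; see also Jamieson et al. (2016). Agarwal et al. (2017) study finding the most biased of $n$ coins in $r$ rounds. For fixed $r$ the overhead has order $\ln^{(r)}n$, and $\Theta(\log^*n)$ rounds match full adaptivity up to a constant factor. We borrow their idea of letting each stage be exponentially longer than the last, which Assadi and Wang (2020) also use. A cap on the number of batches per coin appears, with an estimation objective, in the preprint *When to Check in Batched pass@k*.

These results suggest a loss of order $\ln^{(k-1)}\tau$ in our problem. The true loss is larger by the unbounded factor $\ln^{(k)}\tau$, because a reservoir can spread its good coins over many scales while a first budget can be tuned to only one. Our hard reservoirs are analogues of the equal-revenue distribution from pricing. We also determine the leading constant, and we show that $\log^*\tau+O_\varepsilon(1)$ budgets come within $1+\varepsilon$ of the optimum with no gap assumed between good and bad coins.

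## 2. Our Approach

**Definition.** The *price of $k$ budgets* is $G_k(\tau)=\sup_F\rho_{\rm opt}/\rho_k$.

As usual for a ratio objective, we charge a price $\lambda>0$ per flip and consider the *value*
$$W_\lambda(\pi)=\mathbb E[C-\lambda N].$$
Thus $\rho(\pi)\le\lambda$ exactly when $W_\lambda(\pi)\le0$. Since $N\ge\tau C$, all rates are at most $1/\tau$. We will compare rates with the unique solution $\bar\rho\in(0,m]$ of
$$\bar\rho=\mathbb E\big(\mu-(\tau-1)\bar\rho\big)_+ , \tag{2}$$
a reservation value in the style of Weitzman (1979).

### 2.1. Policy Overview

Our policies compare the empirical mean of the coin with a slope $s$ at a few widely spaced times.

```
TOWER
Input: slope s in (0,1], levels 1 ≤ n_1 ≤ ... ≤ n_r
for i = 1, ..., r
    Flip until time t_i = ⌈n_i / s⌉, stopping if the coin fires.
    if X(t_i) < s·t_i: reject the coin and stop.
Flip until the coin fires.

GATEDTOWER
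Flip once and reject on a tail.
Otherwise apply the tests of TOWER to the flips that follow.
```

TOWER uses at most $r+1$ budgets and GATEDTOWER at most $r+2$. Our main result is the following.

**Theorem 2.1.**

*(a) For every $\tau\ge2$ and every $F$,*
$$\rho_{\rm opt}\le(\tau-1)\rho_1\big(2+\ln(1/\rho_1)\big).$$
*For each $\tau\ge2$ there is a sequence of reservoirs with $\rho_1\to0$ and $\rho_2\ge(1-o(1))(\tau-1)\rho_1\ln(1/\rho_1)$. In particular $G_1(\tau)=\infty$, whereas $G_2(\tau)\le\tau$.*

*(b) Let $k\ge2$ and $A=\ln^{(k-1)}\tau$. As $A\to\infty$, uniformly in $k$,*
$$G_k(\tau)=(1+o(1))\,A\ln A .$$

*(c) For every $\varepsilon>0$ there is a $j(\varepsilon)$ such that $G_k(\tau)\le1+\varepsilon$ for all $\tau\ge2$ and all $k\ge\log^*\tau+j(\varepsilon)$.*

If $\log^*\tau-k\to\infty$ then $A\to\infty$, so (b) and (c) give the cutoff stated in the abstract. The proof also yields a formula for the optimal rate, up to a constant.

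**Corollary 2.2.** *There is an absolute constant $c$ such that $\bar\rho/c\le\rho_{\rm opt}\le\bar\rho$ for all $\tau$ and $F$.*

The two factors in (b) arise as follows. Suppose almost all coins have a poor bias $\mu_0$, and we aim to fund the coins of bias at least $x=\mu_0e^{\ell}$. Each budget can be about exponentially longer than the one before without wasting much on poor coins. To reach $\tau$ heads in $k$ budgets, the first must then build up a log-likelihood ratio of about $A$. That takes $A/\ell$ heads, or $A/(x\ell)$ flips, so the rate is about $x\ell\bar F(x)/A$. Continuous review collects from all scales at once, at rate about $\int\bar F(x)\,dx$. The worst reservoir makes $x\ell\bar F(x)$ constant, and the ratio becomes $A\int_1^A d\ell/\ell=A\ln A$.

### 2.2. Analysis: A Single Coin

Let $\varphi(u)=ue^{1-u}$. This function increases on $[0,1]$, decreases on $[1,\infty)$, and satisfies $\varphi(1)=1$ and $\varphi(u)\le eu$. For real $h>0$, the multiplicative Chernoff bounds state that
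$$\begin{aligned}\mathbb P_\mu(X(t)\ge h)&\le\varphi(\mu t/h)^h&&\text{if }\mu t\le h,\\ \mathbb P_\mu(X(t)\le h)&\le\varphi(\mu t/h)^h&&\text{if }\mu t\ge h.\end{aligned}\tag{3}$$

We first bound what an unrestricted policy can do.

**Lemma 2.3.**

*(i) Suppose a coin has at most $h<\tau$ heads at a stopping time. Given $\mu$ and the history, the expectation of $C-\lambda\cdot(\text{number of further flips})$ is at most $(1-(\tau-h)\lambda/\mu)_+$, read as $0$ if $\mu=0$.*

*(ii) $\rho_{\rm opt}$ is the supremum of the rates of milestone policies that contain $(1,1)$ and whose heights $h$ are integers at most $\tau$. In particular $\rho_{\tau+1}=\rho_{\rm opt}$.*

*(iii) $\rho_{\rm opt}\le\bar\rho\le m$.*

*Proof.* (i) Let $q$ be the conditional probability of firing. By Wald's identity the expected number of further flips is at least $(\tau-h)q/\mu$. So the expectation is at most $q(1-(\tau-h)\lambda/\mu)$.

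(ii) Truncating a policy at $B$ flips changes its rate by $o(1)$ as $B\to\infty$. So fix $B\ge\tau$, and let $\lambda>0$ be the best rate among policies with $N\le B$.

Let $p(h,t)$ be the posterior mean of $\mu$ after $h$ heads in $t$ flips. It is nonincreasing in $t$, since a tail reweights the posterior by the decreasing function $1-\mu$. (Impossible states occur only when $F$ is supported on $\{0,1\}$, and there we put $p=1$.) Define $U(\tau,t)=1$. For $h<\tau$, define $U(h,B)=0$ and, for $t<B$, $U(h,t)=\max\{0,Q(h,t)\}$, where
$$Q(h,t)=-\lambda+p(h,t)U(h+1,t+1)+(1-p(h,t))U(h,t+1).$$

By backward induction $U$ takes values in $[0,1]$ and is nondecreasing in $h$, because
$$Q(h,t)\le-\lambda+U(h+1,t+1)\le Q(h+1,t).$$
A second backward induction shows that $U$ is nonincreasing in $t$. Indeed, replacing $p(h,t)$ by $p(h,t+1)$, and then $U(\cdot,t+1)$ by $U(\cdot,t+2)$, can only lower $Q(h,t)$.

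The choice of $\lambda$ gives $Q(0,0)=0$, and hence $U(0,1)=0$. The policy that rejects at the first $t\ge1$ with $U(X(t),t)=0$ has value $0$, so its rate is $\lambda$. By monotonicity in $h$ it is a milestone policy. It rejects on an initial tail and has positive rate, so its first milestone is $(1,1)$. Only the earliest milestone of each height matters, so $\tau$ milestones suffice.

(iii) If a policy as in (ii) has rate $\rho>0$, then (i) gives
$$0=W_\rho\le-\rho+\mathbb E(\mu-(\tau-1)\rho)_+ .$$
The right side is strictly decreasing in $\rho$ and vanishes at $\bar\rho$. □

We next evaluate TOWER at price $\lambda$. Put $\theta=\tau\lambda$, the bias at which collecting $\tau$ heads breaks even, and fix $y,x$ with $\theta\le y<s<x$. With the convention $n_{r+1}=\tau$, define
$$\delta=\sum_{i=1}^r n_{i+1}\varphi(y/s)^{n_i-1},\qquad \kappa=\sum_{i=1}^r\varphi(x/s)^{n_i},\qquad\zeta=\frac{2n_r}{\sqrt\tau},$$
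$$b=n_1+1+3\delta,\qquad g=(1-\kappa)(1-\theta/x).$$
Since $n_i\le st_i\le n_i+1\le2n_i$ and $\lambda/s\le1/\tau$, we have
$$t_r/\sqrt\tau\le\zeta/s,\qquad\lambda t_r\le\zeta. \tag{4}$$

Let $S$ be the event that $X(t_i)\ge st_i$ for all $i$. Let $D'$ be the number of flips after time $t_r$ needed for $\tau$ further heads, and set
$$D=\sum_{i<r}t_{i+1}\mathbf 1\{X(t_i)\ge st_i\}+\mathbf 1_SD'.$$
Then TOWER satisfies
$$C\ge\mathbf 1_S,\qquad N\le t_1+D,\qquad N\le t_r+\mathbf 1_SD'. \tag{5}$$

**Lemma 2.4.** *If $\mu<y$ then $\mathbb E_\mu D\le3\delta/s$. If $\mu\ge x$ then $\mathbb P_\mu(S^c)\le\kappa$. Moreover, TOWER satisfies*
$$\mathbb E_\mu[C-\lambda N]\ \ge\ w(\mu):=\begin{cases}-\lambda b/s,&\mu<y,\\-\lambda t_r,&y\le\mu<x,\\ g-\lambda t_r,&\mu\ge x.\end{cases}$$

*Proof.* If $\mu=0$ then $D=0$. If $0<\mu<y$, then by (3) the $i$-th term of the sum in $D$ has mean at most $(2n_{i+1}/s)\varphi(y/s)^{n_i}$. The last term has mean at most
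$$(\tau/\mu)\varphi(\mu/s)^{n_r}\le(e\tau/s)\varphi(y/s)^{n_r-1}.$$
This proves the first claim and, by (5), the first case of $w$. The second claim follows from (3) and a union bound. For $\mu\ge y$, (5) gives
$$\mathbb E_\mu[C-\lambda N]\ge\mathbb P_\mu(S)(1-\theta/\mu)-\lambda t_r .$$
Since $1-\theta/\mu\ge0$, the other two cases follow. □

Coins with $\mu$ near $s$ may survive many tests and then be rejected. The next lemma shows that they are rare whenever $\lambda\ge\rho_2$, which is why we need no gap assumption.

**Lemma 2.5.** *Let $\varepsilon\in(0,1]$, and let $\tau$ be large enough in terms of $\varepsilon$ alone. If $\lambda\ge\rho_2$, then $\bar F((1+\varepsilon)\tau\lambda)\le\tau^{-1/2}$.*

*Proof.* Take $y=\theta$, $s=(1+\varepsilon/2)\theta$ and $x=(1+\varepsilon)\theta$. We may assume $x\le1$. Take $r=1$ and $n_1=\tau^{1/4}$, so that $\delta,\kappa\to0$ as $\tau\to\infty$. Since $t_r=t_1\le b/s$, Lemma 2.4 gives
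$$0\ge W_\lambda\ge g\bar F(x)-\lambda b/s.$$
Hence $\bar F(x)\le b/(g\tau)=O_\varepsilon(\tau^{-3/4})$. □

**Lemma 2.6.** *Suppose $\bar F(y)\le\tau^{-1/2}$.*

*(i) If $\lambda\ge\rho_{r+1}$, then $g\,s\,\bar F(x)\le\lambda(b+\zeta)$.*

*(ii) If $\lambda\ge\rho_{r+2}$, then $(g-\zeta)M(x)\le\lambda(1+by/s+\zeta x/s)$.*

*Proof.* For (i), TOWER has
$$0\ge W_\lambda\ge\mathbb E\,w(\mu)\ge g\bar F(x)-\lambda b/s-\lambda t_r/\sqrt\tau .$$
For (ii), the bounds (5) hold for the flips that follow an initial head, since that head can only make the coin fire sooner. So GATEDTOWER has
$$0\ge W_\lambda\ge-\lambda+\mathbb E[\mu w(\mu)]\ge-\lambda-\lambda by/s-\lambda xt_r/\sqrt\tau+(g-\lambda t_r)M(x).$$
In both cases, apply (4). □

### 2.3. Analysis: A Single Budget

*Proof of Theorem 2.1(a).* Let $c_B=\mathbb P(T_\tau\le B)$, so that $c_B\le\min\{1,\rho_1B\}$. Haldane's (1945) identity for inverse binomial sampling states that $\mathbb E_\mu[(\tau-1)/(T_\tau-1)]=\mu$. With $J=\lceil1/\rho_1\rceil$, it gives
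$$\frac m{\tau-1}=\sum_{B\ge2}\frac{c_B}{B(B-1)}\le\sum_{B=2}^J\frac{\rho_1}{B-1}+\frac1J\le\rho_1\big(2+\ln(1/\rho_1)\big).$$
Since $\rho_{\rm opt}\le m$, the stated inequality follows. The bound $G_2(\tau)\le\tau$ follows from (1).

For tightness, let $L\to\infty$. Give $F$ the density $e^{-L}/(L\mu^2)$ on $[e^{-L},1]$ and put the remaining mass at $0$. Then $m=e^{-L}$ and $\mathbb P(\mu>0)\le1/L$, so (1) gives $\rho_2\ge(1-o(1))e^{-L}$.

For $B\ge\tau$, let $Z$ be the $\tau$-th smallest of $B$ independent uniform variables on $[0,1]$. Then $c_B=\mathbb E\bar F(Z)$ and $\mathbb E[1/Z]=B/(\tau-1)$. Also $\bar F(z)\le e^{-L}/(Lz)$ for $z>0$, and budget $B$ uses at least $(1-1/L)B$ flips in expectation. Therefore
$$\rho_1\le\frac{e^{-L}}{(\tau-1)(L-1)}.$$
Together with the inequality already proved, this forces $\ln(1/\rho_1)=(1+o(1))L$, and the claim follows. □

These reservoirs satisfy the low-conversion assumption of Jain and Jamieson, since a coin fires with probability at most $1/L$ under any policy.

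### 2.4. Analysis: Multiple Budgets

In this section $k\ge2$, $A_1=A=\ln^{(k-1)}\tau$ and $A_{i+1}=e^{A_i}$, so that $A_k=\tau$. We fix $\varepsilon\in(0,1/4)$ and let $A\to\infty$. Because $A_{i+1}\ge A_i+1$, we have $\sum_ie^{-cA_i}=O_c(e^{-cA})$ for each $c>0$. This makes all estimates uniform in $k$. Theorem 2.1(b) follows from the next two theorems and Lemma 2.3(iii).

**Theorem 2.7.** *Uniformly in $F$ and $k$, $\ \bar\rho\le(1+o(1))A\ln A\cdot\rho_k$.*

*Proof.* Let $\lambda=\rho_k$, $\theta=\tau\lambda$ and $y=2\theta$. By Lemma 2.5, $\bar F(y)\le\tau^{-1/2}$. We may assume $\bar\rho>A\lambda$, so that $(\tau-1)\bar\rho\ge A\theta/2$.

Put $s(\beta)=ye^{\beta+1}$ and $x(\beta)=(1+\varepsilon)s(\beta)$, and note that $\varphi(y/s(\beta))\le e^{-\beta}$. Define $\beta_0$ by $x(\beta_0)=A\theta/2$. For large $A$ we have $3\le\beta_0\le2A$. By (2),
$$\bar\rho\le\int_{A\theta/2}^\infty\bar F(x)\,dx\le\int_{\beta_0}^{2A}x(\beta)\bar F(x(\beta))\,d\beta+M(x(2A)). \tag{6}$$
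Terms with $x(\beta)>1$ vanish, so we may assume $x(\beta)\le1$ when bounding them.

*The integral.* Choose $K=K(\varepsilon)\ge1$ with $\varphi(1+\varepsilon)^K\le\varepsilon$. For $\beta\in[\beta_0,2A]$, use TOWER with slope $s(\beta)$, with $r=k-1$, and with levels
$$n_1=K+(1+\varepsilon)A/\beta,\qquad n_i=A_i\quad(2\le i\le k-1).$$
For large $A$ we have $n_1\le A$, so $n_r\le\ln\tau$ and $\zeta=o(1)$. Also $\kappa\le\varepsilon+o(1)$, $\theta/x(\beta)\le2/A$, and
$$\delta\le A_2e^{-(1+\varepsilon)A}+\sum_{i=2}^{k-1}A_{i+1}e^{-3(A_i-1)}=o(1).$$
Lemma 2.6(i) now gives, uniformly in $\beta$,
$$x(\beta)\bar F(x(\beta))\le\lambda\,\frac{1+\varepsilon}{1-\varepsilon-o(1)}\Big(K+2+\frac{(1+\varepsilon)A}{\beta}\Big).$$
So the integral in (6) is at most $\big(\frac{(1+\varepsilon)^2}{1-\varepsilon}+o(1)\big)\lambda A\ln A$.

*The remainder.* Let $s=s(2A)$ and $x=x(2A)$. If $k\ge3$, use GATEDTOWER with the $k-2$ levels $A_2,\dots,A_{k-1}$. Now $\delta$, $\kappa$, $\zeta$ and $\theta/x$ are all $o(1)$, and
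$$by/s\le(e^A+2)e^{-2A-1}=o(1).$$
Lemma 2.6(ii) gives $M(x)\le(1+o(1))\lambda$.

If $k=2$, flip once, and after a head grant a final budget of $\lceil\tau/s\rceil$ flips. By (3), $\mathbb EC\ge(1-\varphi(1+\varepsilon)^\tau)M(x)$. Here $s=2e\theta\tau^2$, and $m\le\theta$ by (1), so $\mathbb EN\le1+2m\tau/s=1+o(1)$. Again $M(x)\le(1+o(1))\lambda$.

Substituting in (6) proves the theorem, as $\varepsilon$ is arbitrary. □

*Proof of Corollary 2.2.* Choose $A^\circ\ge e$ such that $\bar\rho\le2A\ln A\cdot\rho_k$ whenever $A\ge A^\circ$. If $\ln\tau\ge A^\circ$, some $k\ge2$ has $A^\circ\le\ln^{(k-1)}\tau<e^{A^\circ}$, and this $k$ gives a constant bound on $\bar\rho/\rho_k$. Otherwise $\bar\rho\le\tau\rho_2\le e^{A^\circ}\rho_2$ by (1). The upper bound on $\rho_{\rm opt}$ is Lemma 2.3(iii). □

In the matching lower bound, the better policy is a line through the origin, the same form that did best in the experiments of Jain and Jamieson.

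**Theorem 2.8.** *There are a reservoir $F$ and an integer $d$ such that the policy rejecting at the first $t$ with $X(t)<t/d$ has rate at least $(1-o(1))A\ln A\cdot\rho_k$.*

*Proof.* **The reservoir.** Set
$$\ell_-=(\ln A)^2,\qquad\ell_+=\frac A{(\ln A)^2},\qquad\mu_0=e^{-\ell_+},\qquad x_-=\mu_0e^{\ell_-},\qquad a=\frac{\mu_0A^2}\tau,$$
and write $\ell(x)=\ln(x/\mu_0)$. Define $F$ by
$$\bar F(x)=\frac a{x\,\ell(x)}\qquad(x_-\le x\le1),$$
with all remaining mass at $\mu_0$. Call a coin *good* if $\mu\ge x_-$ and *poor* otherwise. The probability $p=\bar F(x_-)$ of a good coin satisfies $\tau p=A^2e^{-\ell_-}/\ell_-=o(1)$. Moreover,
$$M(x_-)=x_-p+\int_{x_-}^1\bar F(x)\,dx=\frac a{\ell_-}+a\ln\frac{\ell_+}{\ell_-}=(1+o(1))\,a\ln A. \tag{7}$$
Since $x\ell(x)$ is increasing on $[\mu_0,1]$ and vanishes at $\mu_0$,
$$\mathbb P(\mu\ell(\mu)\ge z)\le a/z\qquad\text{for all }z>0. \tag{8}$$

**The line.** Let $d=\lceil(\mu_0x_-)^{-1/2}\rceil$, so that $\mu_0d\to0$ and $x_-d\to\infty$. The policy always has $N\le1+dX(N)$. By Wald's identity, a poor coin therefore uses at most $1/(1-\mu_0d)=1+o(1)$ flips in expectation. An initial tail causes rejection, so a good coin uses at most $1+\mu(\tau-1)/\mu=\tau$ flips in expectation. Hence $\mathbb EN\le1+o(1)$.

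After an initial head, rejection can occur only at a time $1+dj$ with $j\ge1$, and it requires fewer than $j$ heads among the last $dj$ flips. For a good coin, (3) bounds the total probability of this by $\sum_{j\ge1}\varphi(x_-d)^j=o(1)$. So $\mathbb EC\ge(1-o(1))M(x_-)$, and the rate is at least $(1-o(1))a\ln A$.

**Policies with $k$ budgets.** It remains to prove $\rho_k\le(1+o(1))a/A$. Randomized policies are mixtures of deterministic ones, so fix a deterministic $k$-budget policy. Let $B$ be its first budget and $\nu_0=\mathbb E_{\mu_0}N\ge1$. As $\mathbb EN\ge(1-p)\nu_0$ and $\varepsilon$ is arbitrary, it suffices to show
$$\mathbb EC\le\Big(\frac1{1-2\varepsilon}+o(1)\Big)\frac{a\nu_0}A. \tag{9}$$

By Wald's identity, a poor coin fires with probability at most $\mu_0\nu_0/\tau=a\nu_0/A^2$.

If $B>1/\mu_0$, then $\nu_0\ge\mathbb E_{\mu_0}\min\{T_1,B\}\ge1/(2\mu_0)$. This gives $p\le2a\nu_0e^{-\ell_-}=o(a\nu_0/A)$, and (9) holds.

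Now suppose $B\le1/\mu_0$. By Markov's inequality a poor coin fires within its first budget with probability at most $1/\tau$, so $\nu_0\ge(1-1/\tau)B$. By (8), the coins with $\mu\ell(\mu)B>(1-2\varepsilon)A$ have total probability at most $aB/((1-2\varepsilon)A)$. This is the main term of (9). By (7), the following claim shows that the other good coins contribute $o(a\nu_0/A)$.

**Claim.** *For large $A$, if $\mu\in[x_-,1]$ and $\mu\ell(\mu)B\le(1-2\varepsilon)A$, then $\mathbb P_\mu(C=1)\le\mu\nu_0/A^2$.*

Write $\ell=\ell(\mu)\le\ell_+$, and set
$$H_1=\frac{(1-\varepsilon)A}\ell,\qquad L_i=\frac{A_i}{6A},\qquad H_i=3L_i\quad(2\le i\le k).$$
Every $H_i$ is at most $\tau/2$, and
$$e^{\ell H_{i-1}}\le A_i^{1-\varepsilon}\qquad(2\le i\le k). \tag{10}$$

Call the flip sequence *typical* if $X(B)\le H_1$ and $X(\lfloor L_i/\mu\rfloor)\le H_i$ for $2\le i\le k$. We have $\mu B/H_1\le1-\varepsilon$, $H_1\ge(1-\varepsilon)(\ln A)^2$ and $\varphi(1/3)^3<1/e$. So (3) gives
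$$\mathbb P_\mu(\text{not typical})\le e\mu B\,\varphi(1-\varepsilon)^{H_1-1}+\sum_{i=2}^ke^{-L_i}=o(\mu\nu_0/A^2). \tag{11}$$
For the first term we used $B\le2\nu_0$. The sum is $O(A)\exp(-e^A/(6A))$, while $\mu\nu_0\ge\mu_0\ge e^{-A}$.

If the policy grants an $i$-th budget, let $u_i$ be the sum of the first $i$ budgets. For $i\ge2$, call that budget *long* if $u_i>L_i/\mu$. Let $E_i$ be the event that the $i$-th budget is granted, is the first long one, and $X(u_{i-1})\le H_{i-1}$. On a typical sequence, any budget $i$ that is not long, including the first, ends with at most $H_i<\tau$ heads. So a typical coin can fire only on $E_2\cup\dots\cup E_k$.

Consider a poor coin, keeping the events $E_i$ as defined for our fixed $\mu$. On $E_i$, at time $u_{i-1}$, it needs at least $\tau/2$ more heads. Its next $\lfloor L_i/\mu\rfloor$ flips contain at most $L_i\le\tau/4$ heads in expectation. With conditional probability at least $1/2$ it therefore does not fire within them, and then $N\ge\min\{u_i,T_\tau\}>L_i/\mu$. Hence
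$$\mathbb P_{\mu_0}(E_i)\le2\mu\nu_0/L_i .$$

The event $E_i$ is a disjoint union of finite histories, each with at most $H_{i-1}$ heads. Since $1-\mu\le1-\mu_0$, each such history is at most $e^{\ell H_{i-1}}$ times as likely under $\mu$ as under $\mu_0$. By (10),
$$\sum_{i=2}^k\mathbb P_\mu(E_i)\le12A\mu\nu_0\sum_{i=2}^kA_i^{-\varepsilon}=o(\mu\nu_0/A^2).$$
Together with (11), this proves the claim and the theorem. □

### 2.5. Expanding the Number of Budgets

To come within $1+\varepsilon$ of the optimum, we imitate a nearly optimal policy for a bounded number of heads and then hand the coin to a tower.

*Proof of Theorem 2.1(c).* Fix $\varepsilon\in(0,1]$. It suffices to obtain the factor $(1+\varepsilon)^4$. We will choose a constant $z\ge1$ and then a constant $\tau_0$, both depending only on $\varepsilon$. For $\tau<\tau_0$, Lemma 2.3(ii) gives $G_k(\tau)=1$ once $k\ge\tau_0+1$. So assume $\tau\ge\tau_0$.

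Choose $\gamma\in(0,1]$ with $\max\{\varphi(1+\varepsilon),\varphi(1/(1+\varepsilon))\}\le e^{-\gamma}$, and let
$$k\ge\log^*\tau+3z/\gamma+4,\qquad\lambda=\rho_k,\qquad\theta=\tau\lambda.$$
Suppose for contradiction that some policy $\pi$ as in Lemma 2.3(ii) has rate $\rho>(1+\varepsilon)^4\lambda$.

**The tower.** Put $y=(1+\varepsilon)\theta$, $s=(1+\varepsilon)^2\theta$ and $x=(1+\varepsilon)^3\theta$. Then $x<\tau\rho\le1$, and $\bar F(y)\le\tau^{-1/2}$ by Lemma 2.5.

Let $z_1=z$, and let $z_2<\dots<z_r=\ln\tau$ be the iterated logarithms of $\tau$ that exceed $z$. For large $\tau_0$ we have $2\le r\le\log^*\tau$. Also $z_{i+1}\le e^{z_i}$, $\tau=e^{z_r}$ and $\sum_ie^{-z_i}\le3e^{-z}$. With the levels $n_i=3z_i/\gamma$ we have $\gamma(n_i-1)\ge2z_i$, and therefore
$$\delta\le9e^{-z}/\gamma,\qquad\kappa\le3e^{-z},\qquad\zeta=\frac{6\ln\tau}{\gamma\sqrt\tau}. \tag{12}$$
For large $z$ and $\tau_0$, Lemma 2.6(ii) gives
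$$M(x)\le Kz\lambda, \tag{13}$$
where $K$ depends only on $\varepsilon$.

**The hybrid.** After its gate, the first milestone of GATEDTOWER is $(u,H)$, where $u=1+t_1$ and $H=1+\lceil st_1\rceil\le n_1+3$. Let $\pi'$ have the milestones of GATEDTOWER, together with $(t,\min\{h,H\})$ for every milestone $(t,h)$ of $\pi$ with $t\le u$. The latter include the gate and have at most $H$ distinct positive heights. So $\pi'$ needs at most $H+r+1\le k$ budgets, and $W_\lambda(\pi')\le0$.

Run $\pi$ and $\pi'$ on the same flips, with outcomes $(C,N)$ and $(C',N')$. Let $\sigma=\min\{T_H,u\}\ge2$, and take $\tau_0>H$. Before time $\sigma$ the coin has fewer than $H$ heads, so the two policies act identically. Let
$$R=\{N\ge\sigma\}=\{N'\ge\sigma\},\qquad\nu=\mathbb E\min\{N,\sigma\}=\mathbb E\min\{N',\sigma\}\ge1 .$$
On $R$ the first flip is a head, and off $R$ neither policy fires the coin.

For large $\tau_0$ we have $(\tau-H)\rho\ge x$. Lemma 2.3(i), applied to $\pi$ at time $\sigma$, then gives
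$$0=W_\rho(\pi)\le-\rho\nu+\Psi,\qquad\text{where }\Psi=\mathbb E\big[\mathbf 1_R(1-x/\mu)_+\big]. \tag{14}$$

**The value of the hybrid.** We have $W_\lambda(\pi')=-\lambda\nu+\mathbb EY$, where $Y=\mathbf 1_R(C'-\lambda(N'-\sigma))$. Let $S$, $D$ and $D'$ now refer to the flips after the first.

Suppose $\mu<y$. On $R$, if the milestone $(u,H)$ is missed then $N'=\sigma=u$. Otherwise $N'-\sigma\le t_1+D$. By (3), Lemma 2.4 and $t_1\le2n_2/s$,
$$\mathbb E_\mu Y\ge-\lambda\mu\big(t_1\varphi(y/s)^{n_1}+3\delta/s\big)\ge-5\delta\lambda .$$

Suppose $\mu\ge y$. On $R\cap S$ we have $\sigma=T_H$, so the coin meets every milestone of $\pi'$ and fires. On $R$ we also have $N'-\sigma\le t_r+\mathbf 1_SD'$. Thus
$$\mathbb E_\mu Y\ge\mathbb P_\mu(R\cap S)(1-\theta/\mu)-\lambda\mu t_r .$$
By (4), the coins with $y\le\mu<x$ together contribute at least $-\lambda xt_r/\sqrt\tau\ge-2\zeta\lambda$ to $\mathbb EY$. For $\mu\ge x$ we have $\mathbb P_\mu(R\cap S)\ge\mathbb P_\mu(R)-\mu\kappa$, so
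$$\mathbb E_\mu Y\ge\mathbb P_\mu(R)(1-x/\mu)-\mu(\kappa+\zeta).$$

Summing over the three ranges and using (13) and (14),
$$0\ge W_\lambda(\pi')\ge(\rho-\lambda)\nu-\lambda\big[5\delta+2\zeta+Kz(\kappa+\zeta)\big].$$
The first term exceeds $4\varepsilon\lambda$. By (12), the bracket is less than $\varepsilon$ if $z$ and then $\tau_0$ are large enough. This is a contradiction. □

## 3. An Example

Iterated logarithms grow too slowly for Theorem 2.1(b) to predict the loss at practical values of $\tau$. The gain from the first renewal, however, is already visible on the synthetic instance of Jain and Jamieson, where $F=\mathrm{Beta}(\alpha,1)$ with $\alpha=1/20$, and $\tau=10$. All three bounds below come from closed-form expressions.

*One budget.* With $Z$ as in Section 2.3, $\mathbb E\ln Z=-\sum_{j=10}^B1/j\ge\ln(9/B)$. Jensen's inequality gives $1-c_B=\mathbb EZ^\alpha\ge(9/B)^\alpha$. So budget $B$ has rate at most
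$$\frac{c_B}{B(1-c_B)}\le\frac{(B/9)^\alpha-1}{B}\le\frac{\alpha(1-\alpha)^{1/\alpha-1}}9<0.0021 .$$

*Two budgets.* Flip once, and after a head grant 25 more flips. The head has probability $1/21$. The posterior is then $\mathrm{Beta}(1+\alpha,1)$, which stochastically dominates the uniform distribution. Under a uniform bias, the number of heads in $t$ flips is uniform on $\{0,\dots,t\}$. So the coin goes on to fire with probability at least $17/26$, using at most $9+9\sum_{j=10}^{25}1/j<17.89$ further flips in expectation. The rate exceeds $(17/26)/(21+17.89)>0.0168$.

*Any policy.* We have $\mathbb E(\mu-z)_+=1-z-(1-z^{1+\alpha})/(1+\alpha)$, which is less than $0.0229$ at $z=9\times0.023$. Hence $\rho_{\rm opt}\le\bar\rho<0.023$.

| Policy class | Coins fired per 10,000 flips |
|---|---|
| One budget | fewer than 21 |
| Two budgets | more than 168 |
| Unrestricted | fewer than 230 |

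*Table 1. Bounds on the best rates for $\mathrm{Beta}(1/20,1)$ and $\tau=10$.*

Here one renewal takes the platform from under 10% of the optimal rate to over 73%. This policy has a first budget of one impression, which Jain and Jamieson regard as unfair to applicants. The price of a guaranteed minimum first budget, and the regret of learning the best $k$-budget policy when $F$ is unknown, are not addressed by our results.
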